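\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
\newcommand{\U}{\mathsf U}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title{The Resolution Limit of the Gram Matrix:\\
Exact Minimax Risks for the Effective Dimension and the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lepskii's principle for kernel methods adapts to an unknown input distribution by estimating the
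effective dimension $\NN(\lam)$. We determine, including the constant, how well this quantity can be
estimated from $n$ inputs when the kernel is bounded and nothing else is assumed. Over distributions
with $\NN(\lam)\ge N$, and for $\lam$ near or below $1/n$, the minimax relative error is asymptotic to
$1/\cosh(2\sqrt{n\lam\log N})$. It changes to $(n\lam N)^{-1/2}$ at $n\lam=\frac1{16}\log N$. The
cause is a sharp resolution limit: the data determine the distribution of the square roots of $N$
nearby eigenvalues up to frequency $2\sqrt{n\log N}$, and no further. The same limit gives the exact
minimax constants for the whole spectrum, for $\Tr B^\alpha$ and for the von Neumann entropy of the
covariance operator $B$. To our knowledge these constants are new even for discrete distributions.
\end{abstract}

\section{Introduction and Motivation}

Let $X_1,\dots,X_n$ be independent with unknown law $\nu$ on a standard Borel space. Let $K$ be a
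measurable positive semi-definite kernel with separable reproducing kernel Hilbert space and
$K(x,x)\le1$. The covariance operator $B=\E[K_X\otimes K_X]$ has eigenvalues
$\mu_1\ge\mu_2\ge\dots\ge0$ with $\sum_j\mu_j\le1$. We write $s_j=\sqrt{\mu_j}$ and denote the empirical
covariance operator by $B_\x$.

The sample error of spectral regularization with parameter $\lam$ is governed by the
\emph{effective dimension}
\[ \NN(\lam)=\Tr[B(B+\lam)^{-1}]=\sum_j\frac{\mu_j}{\mu_j+\lam}. \]
A rule that balances this error against the approximation error has to learn $\NN(\lam)$ from the data.
M\"ucke \cite{M} does so with the plug-in value $\NN_\x(\lam)=\Tr[B_\x(B_\x+\lam)^{-1}]$. She shows
that $\NN\vee1$ and $\NN_\x\vee1$ agree within a factor $25$, with probability $1-\eta$, when
$\sqrt{n\lam}\ge2\log(4/\eta)$. Adaptation to the covariance structure in \cite{M,BMM} rests on
comparisons of this kind. We ask what the best possible comparison is and, more generally, exactly how
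much of the spectrum of $B$ the inputs reveal.

An example suggests the answer. For the \emph{diagonal kernel} $K(x,y)=\one\{x=y\}$ on a countable set,
the $\mu_j$ are the point masses of $\nu$. If $n\mu_j$ is large, the square root of the corresponding
empirical frequency is roughly $s_j$ plus Gaussian noise of variance $1/(4n)$. Such noise damps an
oscillation $\cos(ts_j)$ by the factor $e^{-t^2/8n}$, while an average over $N$ eigenvalues has
precision $N^{-1/2}$. One therefore expects to see precisely the frequencies
\begin{equation}\label{nyq} t<2\sqrt{n\log N}. \end{equation}
This is only a heuristic. The difficult eigenvalues may have $n\mu_j\to0$, so that nothing is Gaussian.
Moreover, for a general kernel the eigenvectors are unknown and there are no frequencies to count. We
prove that \eqref{nyq}, with the constant $2$, is nevertheless the threshold.

\medskip
{\bf Contribution:} We obtain the following asymptotically exact minimax risks.
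\begin{enumerate}
\item The relative error for $\NN(\lam)$ is $1/\cosh(2\sqrt{n\lam\log N})$ near and below $\lam=1/n$.
Consistent estimation is possible precisely when $n\lam\log N\to\infty$, and the parametric regime
begins at $n\lam=\frac1{16}\log N$.
\item If $B$ has rank at most $d$ and $d/\log d\ll n\ll d^3$, the $\ell^1$ risk for its eigenvalues is
$\pi\sqrt{d/(2n\log(d^3/n))}$.
\item For trace functionals, the risk is $d$ times the error of best approximation by entire functions
of exponential type $2\sqrt{n\log d}$. This identifies the constants for $\Tr B^\alpha$ and the entropy.
\end{enumerate}
The upper bounds hold for every kernel and use only the Gram matrix. The lower bounds hold for the
diagonal kernel. The last two items thus also supply the constants in rates for discrete distributions
found in \cite{WY,JVHW,HJW}.

Section \ref{sec:wave} gives the two halves of \eqref{nyq}. Section \ref{sec:main} contains the main
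theorems, Section \ref{sec:ex} examples, and Section \ref{sec:disc} a comparison with earlier work.
All proofs are in the Appendix. The letters $C,c$ denote positive constants independent of
$n,\lam,N,d,K,\nu$, and $a\sim b$ means $a/b\to1$.

\section{Empirical Wave Trace}\label{sec:wave}

It is convenient to use a Poisson number of observations. Let $n\ge2$, put $\bar n=n/(1+n^{-1/4})$,
and let $n'$ be Poisson with mean $\bar n$, independent of the data. In the analysis we continue the
sample beyond $X_n$. \emph{Every estimator in Sections \ref{sec:main} and \ref{sec:ex} is set to zero
on the event $n'>n$}, which has probability at most $e^{-\sqrt n/6}$.

For an even entire function $G(s)=\sum_{l\ge1}G_ls^{2l}$ with real coefficients, define
\[ \U[G]=\sum_{l=1}^{n'}\frac{G_l}{\bar n^{\,l}}
\sum_{\substack{i_1,\dots,i_l\le n'\\ \text{distinct}}}
K(X_{i_1},X_{i_2})K(X_{i_2},X_{i_3})\cdots K(X_{i_l},X_{i_1}). \]
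The basic case is the \emph{wave trace} and its empirical version,
\[ W(t)=\sum_j(1-\cos ts_j),\qquad \widehat W(t)=\U[1-\cos(t\,\cdot)]. \]

\begin{prop}\label{prop:var}
Suppose that $|G'(s)|\le(M_1|s|+M_0)e^{t|\im s|}$ on $\mathbb C$ for some $t>0$, and put
$M=M_1+M_0\sqrt{\NN(t^{-2})}$. Then, for every $K$ and $\nu$,
\[ \E\,\U[G]=\sum_jG(s_j),\qquad \Var\U[G]\le\frac{4M^2}{\bar n}\,e^{t^2/4\bar n}. \]
More precisely, $\U[G]-\E\,\U[G]=\U_1[G]+\U_2[G]$, with both terms linear in $G$ and
\[ \E\,\U_1[G]^2\le\frac1{4\bar n}\sum_jG'(s_j)^2,\qquad
\E\,\U_2[G]^2\le\frac{4M^2}{\bar n}\big(e^{t^2/4\bar n}-1\big). \]
\end{prop}

We only use $t^2\le8n\log n$, and then $e^{t^2/4\bar n}\le Ce^{t^2/4n}$. The next result has the same
exponent, with $\tau=t/\sqrt n$. It says that higher frequencies can be hidden behind a small
proportion of additional eigenvalues. Write $p_r(v)=e^{-v}v^r/r!$.

\begin{prop}\label{prop:hide}
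There is a real random variable $Z$, with all moments finite, that has the following property. Let
$\tau\ge2$ and $0<\eps<1$. Let $\zeta_+,\zeta_-$ be real random variables whose characteristic
functions agree on $[-\tau,\tau]$. Let $\zeta$, independent of $Z$, follow the equal mixture of their
laws, and put
\[ V=(\zeta+\tau Z/4)^2+\tau^2/16,\qquad
Q_\pm=(1-\eps)\,\mathrm{law}(\zeta_\pm^2)+\eps\,\mathrm{law}(V). \]
Then the Poisson mixtures $q_\pm(r)=\int p_r\,dQ_\pm$ satisfy
\[ \sum_{r\ge0}\Big(\sqrt{q_+(r)}-\sqrt{q_-(r)}\Big)^2\le C\eps^{-2}e^{-\tau^2/4}. \]
\end{prop}

The sums over cycles in $\widehat W$ need not be evaluated directly.

\begin{prop}\label{prop:comp}
Let $\theta_1,\dots,\theta_{n'}$ be independent and uniform on $[0,T]$, and let $\mathbf K$ be the Gram
matrix of $X_1,\dots,X_{n'}$. Put $\mathbf A_{ij}=\frac T{\bar n}(\theta_j-\theta_i)_+\mathbf K_{ij}$,
$\mathbf D_t=\mathrm{diag}((t-\theta_i)_+)$ and
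$W^*(t)=\frac T{\bar n}\Tr[(I+\mathbf A)^{-1}\mathbf D_t\mathbf K]$. For $0\le t\le T$, the
expectation of $W^*(t)$ over the $\theta_i$ is $\widehat W(t)$, and $\Var W^*(t)\le t^2e^{T^2/\bar n}$.
\end{prop}

For $T^2\le8n\log n$, an average of polynomially many matrix inversions therefore reproduces
$\widehat W(t)/t$ to any inverse polynomial accuracy in mean square.

\section{Exact Minimax Risks}\label{sec:main}

\begin{defi}
A minimax risk is a quantity $\sup_K\inf\sup_\nu$, where the infimum runs over all randomized estimators
based on $X_1,\dots,X_n$ and on knowledge of $K$. We consider three such risks:
\begin{align*}
\RR(n,\lam,N):&\quad \big(\E|\widehat\NN/\NN(\lam)-1|^2\big)^{1/2}&&\text{over }\NN(\lam)\ge N,\\
\RR_{\rm sp}(n,d):&\quad \textstyle\E\sum_{j\le d}|\hat\mu_j-\mu_j|&&\text{over }\operatorname{rank}B\le d,\\
\RR_f(n,d):&\quad \big(\E|\widehat\Phi-\Tr f(B)|^2\big)^{1/2}&&\text{over }\operatorname{rank}B\le d.
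\end{align*}
\end{defi}

For $1\le L\le2\log n$ put $T=2\sqrt{nL}$. Our estimator of the effective dimension is a weighted average
of the empirical wave trace:
\begin{equation}\label{est}
\widehat\NN_L(\lam)=\frac1{\cosh(T\sqrt\lam)}
\Big[\widehat W(T)+\int_0^T\sqrt\lam\,\sinh\big((T-t)\sqrt\lam\big)\widehat W(t)\,dt\Big].
\end{equation}

\subsection{Main Results}

We begin with a non-asymptotic bound.

\begin{prop}\label{prop:eff}
Let $B\ne0$, $\lam>0$, $x=n\lam$ and $\NN=\NN(\lam)$. There is a deterministic $\overline\NN_L$ with
\[ \Big|\frac{\overline\NN_L}{\NN}-1\Big|\le\frac1{\cosh(2\sqrt{xL})},\qquad
\frac{\|\widehat\NN_L(\lam)-\overline\NN_L\|_{L^2}}{\NN}\le
\frac{CL^3\sqrt{e^L/\NN}}{\cosh(2\sqrt{xL})}+\frac{1+Cx^{-1/2}+Cn^{-1/4}}{\sqrt{x\NN}}. \]
\end{prop}

Since $\NN(\lam)\le1/\lam$, a lower bound requires some upper restriction on $N$.

\begin{theo}\label{theo:eff}
Let $N\to\infty$ and $(\lam+1/n)N\log N\to0$.
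\begin{enumerate}
\item[(a)] If $\limsup n\lam/\log N<1/16$, then for some $L_n=\log N+O(\log\log N)$
\[ \RR(n,\lam,N)\sim\frac1{\cosh(2\sqrt{n\lam L_n})}. \]
If $n\lam=o(\log N/(\log\log N)^2)$, one may take $L_n=\log N$.
\item[(b)] If $\liminf n\lam/\log N>1/16$, then $\RR(n,\lam,N)\sim(n\lam N)^{-1/2}$.
\end{enumerate}
\end{theo}

At the threshold of consistency, $N$ need not be known: the plug-in value is accurate enough to choose
$L$. Put $\Lambda=\log(\NN_\x(\lam)\vee1)$ and $\hat L=1\vee\lfloor\Lambda-\sqrt\Lambda\rfloor$.

\begin{cor}\label{cor:adapt}
Along any sequence $(K_n,\nu_n,\lam_n)$ with $\NN(\lam)\to\infty$ and
$n\lam\log\NN(\lam)\to\kappa\in(0,\infty]$,
\[ \big|\widehat\NN_{\hat L}(\lam)/\NN(\lam)-1\big|\le1/\cosh(2\sqrt\kappa)+o_\PP(1). \]
\end{cor}

After division by $\tanh(2\sqrt{n\lam\hat L})$, this is a two-sided estimate with factor
$\coth\sqrt\kappa+o_\PP(1)$. No smaller factor holds uniformly, because the two indistinguishable
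priors in the proof of Theorem \ref{theo:eff} have effective dimensions in ratio at least
$\coth^2\sqrt\kappa-o(1)$.

For the whole spectrum, the number $N$ in \eqref{nyq} is $\sqrt{d^3/n}$. This is how many of the $s_j$
fall into an interval of length $n^{-1/2}$ when $d$ of them are spread over a range of order $d^{-1/2}$.

\begin{theo}\label{theo:sp}
If $d\to\infty$, $n\log d/d\to\infty$ and $d^3/n\to\infty$, then
\[ \RR_{\rm sp}(n,d)\sim\pi\sqrt{\frac d{2n\log(d^3/n)}}. \]
\end{theo}

\subsection{One Frequency for All Functionals}

For continuous $G:\R\to\R$, let $E_\sigma(G)$ be the infimum of $\sup_\R|G-H|$ over entire functions $H$
of exponential type at most $\sigma$. If $G$ is even, $H$ may be taken even and real on $\R$.

\begin{theo}\label{theo:fun}
Let $d\to\infty$, $n\log d/d\to\infty$ and $T_*=2\sqrt{n\log d}$. Fix an even, uniformly continuous $G$
with $G(0)=0$, and let $f(\mu)=G(T_*\sqrt\mu)$. For all $0<\sigma<1<\sigma'$,
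\[ E_{\sigma'}(G)\le\liminf\frac{\RR_f(n,d)}d\le\limsup\frac{\RR_f(n,d)}d\le E_\sigma(G). \]
In particular, the limit is $E_1(G)$ whenever $\sigma\mapsto E_\sigma(G)$ is continuous at $1$.
\end{theo}

For $G(u)=1-\cos\kappa u$ one has $E_\sigma(G)=\one\{\sigma<\kappa\}$. Thus the risk for $W(\kappa T_*)$
is $o(d)$ when $\kappa<1$. When $\kappa>1$, no estimator improves asymptotically on the constant guess $d$.

\section{Specific Examples}\label{sec:ex}

{\bf (1) The scale $\lam=1/n$.}
For the diagonal kernel and the uniform law on a very large set, $\NN_\x(\lam)/\NN(\lam)$ is close to
$n\lam/(1+n\lam)$. At $\lam=1/n$ the plug-in value is therefore wrong by one half. By Theorem
\ref{theo:eff}, the optimal relative error there is $(2+o(1))e^{-2\sqrt{\log N}}$.

\medskip\noindent
{\bf (2) Polynomial decay.}
Let $\mu_j\asymp j^{-b}$ with $b>1$, so that $\NN(\lam)\asymp\lam^{-1/b}$. Without knowing $b$, the
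estimator of Corollary \ref{cor:adapt} is consistent whenever $\lam\to0$ and $\lam n\log n\to\infty$.
At $\lam=\kappa/(n\log n)$ its relative error is at most $1/\cosh(2\sqrt{\kappa/b})+o_\PP(1)$.

\medskip\noindent
{\bf (3) Capacity constants and entropy.}
For $0<\alpha<1$ let $f_\alpha(\mu)=\mu^\alpha$. The trace $\Tr B^\alpha$ is the constant in the capacity
bound $\NN(\lam)\le\lam^{-\alpha}\Tr B^\alpha$. Let $f_1(\mu)=-\mu\log\mu$, which gives the von Neumann
entropy. Put
\[ \beta_\alpha=E_1\big(u\mapsto f_\alpha(u^2)\big)\in(0,\infty),\qquad 0<\alpha\le1. \]
Here $\beta_{1/2}=0.2801\ldots$ is Bernstein's constant \cite{VC}.

\begin{cor}\label{cor:ent}
Let $d\to\infty$ and $n\log d/d\to\infty$. If $1/2<\alpha<1$, assume also that
$n^{2\alpha-1}=o((d/\log d)^{2\alpha})$. If $\alpha=1$, assume that $n=o(d^2/\log^4d)$. Then
\[ \RR_{f_\alpha}(n,d)\sim\frac{\beta_\alpha\,d}{(4n\log d)^\alpha}. \]
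\end{cor}

The additional conditions say that the parametric term in the rates of \cite{WY,JVHW} is negligible.

\medskip\noindent
{\bf (4) Discrete distributions.}
The lower bounds in Theorem \ref{theo:sp} and Corollary \ref{cor:ent} use only probability vectors on
$d$ symbols. Both formulas therefore hold verbatim for the sorted distribution, the power sums and the
Shannon entropy.

\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item Comparisons between $\NN$ and $\NN_\x$ appear in \cite{RCR,M,BMM}. They give constant factors once
$n\lam$ is large enough. This suffices for the regression rates in \cite{M,BMM}, and we do not improve
those rates. Theorem \ref{theo:eff} gives the range of $\lam$ and the accuracy available to any
procedure that is calibrated by an estimate of $\NN(\lam)$.

\item For discrete distributions, the gain of a factor $\log n$ in sample size was discovered by Valiant
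and Valiant \cite{VV}. Minimax rates up to constants are due to Wu and Yang \cite{WY} and Jiao et al.\
\cite{JVHW} for the entropy, to \cite{JVHW} for power sums, and to Han, Jiao and Weissman \cite{HJW} for
the sorted distribution. The last result leaves factors $n^{o(1)}$ near $n=d^3$; Theorem \ref{theo:sp}
removes them for $n=o(d^3)$. Polyanskiy and Wu \cite{PW} used duality and complex analysis to find exact
exponents and an elbow in Fisher's species problem. The transition at $1/16$ is of the same nature.

The scheme of estimating an approximant without bias, and obtaining priors from the dual approximation
problem, is due to Lepski, Nemirovski and Spokoiny \cite{LNS}, who used trigonometric polynomials in
Gaussian noise. Cai and Low \cite{CL} obtained Bernstein's constant in this way for bounded Gaussian
means. Sharp asymptotics with dominating bias are also known in deconvolution \cite{BT}. What we add are
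Propositions \ref{prop:var} and \ref{prop:hide}, whose exponents match without any Gaussian
approximation or commutativity.

\item Kong and Valiant \cite{KV} estimate covariance spectra from cycles in the Gram matrix and compute
increasing cycles with triangular matrices. We borrow both devices. Their analysis assumes linear images
of vectors with independent coordinates. The plug-in estimator of kernel entropy is studied in
\cite{OF}. Quantum spectrum estimation, as in \cite{BST}, concerns a different experiment, in which one
measures copies of a state.

\item Our constants are first-order asymptotics, and we expect convergence to them to be slow. The lower
bounds are not claimed for subclasses with polynomial eigenvalue decay. We have not determined the exact
risk on the line $n\lam\sim\frac1{16}\log N$, nor for the spectrum and the entropy when
$n\asymp d/\log d$. The running time obtained from Proposition \ref{prop:comp} is polynomial, but of
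high degree.
\end{enumerate}

\appendix

\section{Proofs of Section \ref{sec:wave}}

The cited facts (F1)--(F5) are stated in Appendix \ref{app:aux}. For points $x_1,\dots,x_k$ we write
$\phi_i=K_{x_i}$ and $\Pi_i=\phi_i\otimes\phi_i$. We repeatedly use $\|\phi_i\|\le1$ and
\begin{equation}\label{iso} \int|\langle u,K_x\rangle|^2\,d\nu(x)=\|\sqrt B\,u\|^2, \end{equation}
which also holds in the complexified Hilbert space.

\begin{proof}[Proof of Proposition \ref{prop:var}]
Write $G(s)=f(s^2)$. The growth assumption gives $|G_l|\le C_G^l/l!$, so
$|\U[G]|\le(1+C_G/\bar n)^{n'}$ has all moments and we may compute term by term. A cycle of length $l$ has
mean $\Tr B^l$, and $\E[n'(n'-1)\cdots(n'-l+1)]=\bar n^l$. This proves unbiasedness.

Apply (F1). The $k$-th difference of $\U[G]$ consists of the cycles that contain all of $x_1,\dots,x_k$.
Its expectation is $\bar n^{-k}D_k$, where
\[ D_k=\partial_{a_1}\cdots\partial_{a_k}\Tr f\Big(B+\sum_ia_i\Pi_i\Big)\Big|_{a_1=\dots=a_k=0}. \]
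Hence
\begin{equation}\label{chaos}
\Var\U[G]=\sum_{k\ge1}\frac{\|D_k\|^2}{k!\,\bar n^k},
\end{equation}
with norms in $L^2(\nu^k)$. Let $\U_1$ be the first chaos and $\U_2$ the sum of the others.

For $k=1$ we have $D_1=\langle\phi_1,f'(B)\phi_1\rangle$, so
$\|D_1\|^2\le\E\|f'(B)\phi_1\|^2=\frac14\sum_jG'(s_j)^2$. The maximum principle for $G'(s)/s$ on
$|s|\le1/t$ shows that $|G'(s)|\le e(M_1s+M_0\min(1,ts))$ for $s\ge0$. Since
$\min(1,t^2\mu)\le2\mu/(\mu+t^{-2})$, we get $\|D_1\|\le eM/\sqrt2\le2M$.

Let $k\ge2$. The derivative in $a_1$ is $\langle\phi_1,f'(B+\sum_{i\ge2}a_i\Pi_i)\phi_1\rangle$.
Represent $f'$ by Cauchy's formula and differentiate the resolvent. For $a>0$, take as contour the
boundary of the image of $\{|\operatorname{Re}s|\le Y,\ |\im s|\le a\}$ under $s\mapsto s^2$. The
vertical side contributes $O(Y^{1-2k})$. Letting $Y\to\infty$, we obtain, with $s=y+ia$ and
$R=(s^2-B)^{-1}$,
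\[ |D_k|\le\sum_\varrho\frac1{2\pi}\int_\R|G'(s)|\,
\big|\langle\phi_1,R\phi_{\varrho(2)}\rangle\langle\phi_{\varrho(2)},R\phi_{\varrho(3)}\rangle\cdots
\langle\phi_{\varrho(k)},R\phi_1\rangle\big|\,dy, \]
where $\varrho$ runs over the permutations of $\{2,\dots,k\}$.

For $\mu\ge0$ we have $|s^2-\mu|^2=(|s|^2-\mu)^2+4a^2\mu$, and therefore $\|\sqrt BR\|\le1/(2a)$. Fix
$\phi_1$ and bound the last factor of the product by $\|R\phi_1\|$. Then integrate the squared modulus of
the remaining factors over $\phi_{\varrho(k)},\dots,\phi_{\varrho(2)}$, in this order, using \eqref{iso}.
This shows that the product has $L^2(\nu^{k-1})$-norm at most
\[ (2a)^{2-k}\,\|R\phi_1\|\,\|\sqrt BR\phi_1\|. \]
The factorization $|s^2-\mu|^2=((y-\sqrt\mu)^2+a^2)((y+\sqrt\mu)^2+a^2)$ gives
\[ \int\frac{dy}{|s^2-\mu|^2}=\frac\pi{2a(\mu+a^2)},\qquad
\int\frac{|s|^2+\mu}{|s^2-\mu|^2}\,dy=\frac\pi a. \]
Put $\ell=\langle\phi_1,(B+a^2)^{-1}\phi_1\rangle$. The first identity with Cauchy--Schwarz, and the
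second with $2uv\le u^2+v^2$, yield
\[ \int\|R\phi_1\|\|\sqrt BR\phi_1\|\,dy\le\frac{\pi\sqrt\ell}{2a},\qquad
\int|s|\,\|R\phi_1\|\|\sqrt BR\phi_1\|\,dy\le\frac\pi{2a}. \]
Since $\E\ell=\NN(a^2)$, Minkowski's inequality now gives
\[ \|D_k\|\le\tfrac12(k-1)!\,(2a)^{1-k}e^{ta}\big(M_1+M_0\sqrt{\NN(a^2)}\big). \]
Take $a=(k-1)/t$ and use $j!\le e\sqrt j(j/e)^j$. We find $\|D_k\|^2\le4kM^2(t^2/4)^{k-1}$, which holds
for $k=1$ as well. Substitution into \eqref{chaos} proves the claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hide}]
Fix a Schwartz function $\eta$ with $\eta(s)=e^{-s}$ for $s\ge0$ and $\eta(s)=0$ for $s\le-1$. Write
$\eta(s)=\int e^{isz}\check\eta(z)\,dz$, and let $Z$ have density proportional to $|\check\eta|$.

Let $\omega$ be the difference of the laws of $\zeta_+$ and $\zeta_-$, and let
$\varphi(t)=\int e^{itu}d\omega(u)$. Put $y=\tau/4$, $P(u)=p_r(u^2)$ and $P_y(u)=P(u-iy)$. With
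$\widehat P(t)=\int P(u)e^{-itu}du$, a shift of contour gives $\widehat P_y(t)=e^{ty}\widehat P(t)$.
Since $\varphi$ vanishes on $[-\tau,\tau]$ and $1/y\le\tau$,
\begin{align*}
\int P\,d\omega&=\frac1\pi\operatorname{Re}\int_\tau^\infty\widehat P\varphi\,dt
=\frac{e^{-y\tau}}\pi\operatorname{Re}\int_\R\widehat P_y(t)\,\eta(y(t-\tau))\,\varphi(t)\,dt\\
&=2e^{-y\tau}\operatorname{Re}\iint P(u+yz-iy)\,e^{-iy\tau z}\check\eta(z)\,dz\,d\omega(u).
\end{align*}
For real $b$ we have the identity $|P(b-iy)|=e^{2y^2}p_r(b^2+y^2)$. As $2y^2-y\tau=-\tau^2/8$, it
follows that
\[ |q_+(r)-q_-(r)|\le4\|\check\eta\|_1e^{-\tau^2/8}\,\E p_r(V)\le C\eps^{-1}e^{-\tau^2/8}q_-(r). \]
Finally use $(\sqrt{q_+}-\sqrt{q_-})^2\le(q_+-q_-)^2/q_-$ and sum over $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
The matrix $\mathbf A$ is nilpotent. Expanding $(I+\mathbf A)^{-1}$ and using
\[ \int_{0<\theta_1<\dots<\theta_l<t}(\theta_2-\theta_1)\cdots(\theta_l-\theta_{l-1})(t-\theta_l)\,d\theta
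=\frac{t^{2l}}{(2l)!} \]
gives the first claim. The expansion also shows that $|W^*(t)|\le(1+T^2/\bar n)^{n'}$.

Apply (F1) to the points $(\theta_i,X_i)$, which have intensity $(\bar n/T)\,d\theta\,d\nu$. Put
$S(u)=\sin(u\sqrt B)/\sqrt B$. Summing the same series between consecutive fixed points, we find that the
expected $k$-th difference at $\theta_1<\dots<\theta_k<t$ is
\[ \pm(T/\bar n)^k\,\big\langle\phi_k,S(t-\theta_k)\cos(\theta_1\sqrt B)\phi_1\big\rangle
\prod_{i<k}\big\langle\phi_i,S(\theta_{i+1}-\theta_i)\phi_{i+1}\big\rangle. \]
It vanishes if $\theta_k>t$. The first inner product is bounded by $t$. The product has mean square at
most $1$, by \eqref{iso} and $\|\sqrt BS(u)\|\le1$. Hence $\Var W^*(t)\le t^2\sum_k(tT/\bar n)^k/k!$.
\end{proof}

\section{Proofs of Sections \ref{sec:main} and \ref{sec:ex}}

For a parameter $A\to\infty$ we use the choices
\begin{equation}\label{choice}
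L(A)=\log A-7\log\log A,\qquad \tau(A)=2\sqrt{\log A+7\log\log A},\qquad \eps(A)=\log^{-3}A.
\end{equation}
With $\tau=\tau(A)$ and $\eps=\eps(A)$ we have $\eps\tau^4\to0$, and Proposition \ref{prop:hide} gives
\begin{equation}\label{hell}
A\sum_r\big(\sqrt{q_+(r)}-\sqrt{q_-(r)}\big)^2\le C/\log A\to0.
\end{equation}
All lower bounds use the diagonal kernel. For the upper bounds, fix an even real Schwartz function
$\rho$ whose Fourier transform equals $1$ on $[-\frac23,\frac23]$ and vanishes outside $[-1,1]$. We write
$\rho_T(s)=T\rho(Ts)$, and similarly for other convolution kernels.

Fix also an even Schwartz probability density $k_0$, positive on $[-1,1]$, whose characteristic function
$\chi$ is nonnegative and vanishes outside $(-1,1)$. The normalized square of the Fourier transform of an
even nonnegative bump on $[-\frac12,\frac12]$ will do.

\begin{lem}\label{lem:comb}
For $\tau,w>0$ put $\tau'=\tau+1/w$, $h=2\pi/\tau'$, $\Gamma_+=h\mathbb Z$ and
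$\Gamma_-=h(\mathbb Z+\frac12)$. The weights $\frac hwk_0(u/w)$, $u\in\Gamma_\pm$, are the laws of
symmetric random variables $\xi_\pm$ whose characteristic functions both equal $\chi(wt)$ on
$[-\tau,\tau]$. In particular $\E\xi_\pm^{2l}=C_lw^{2l}$. For $x>0$, the numbers
$g_\pm=\E(\xi_\pm^2+x)^{-1}$ satisfy
\[ \frac{g_+-g_-}{g_++g_-}\ge\frac1{\cosh(\tau'\sqrt x)}. \]
\end{lem}

\begin{proof}
By Poisson summation, the Fourier transforms of the two measures are
$\sum_{l\in\mathbb Z}(\pm1)^l\chi(w(t-l\tau'))$. This proves the first assertions and gives
\[ g_\pm=\frac1{2\sqrt x}\int\chi(wt)\sum_l(\pm1)^le^{-\sqrt x|t+l\tau'|}\,dt. \]
For $|t|\le\tau'$, the sums over odd and over even $l$ are, respectively,
\[ \frac{\cosh(t\sqrt x)}{\sinh(\tau'\sqrt x)}\qquad\text{and}\qquad
\frac{\cosh((\tau'-|t|)\sqrt x)}{\sinh(\tau'\sqrt x)}. \]
Their ratio is at least $1/\cosh(\tau'\sqrt x)$, and $\chi\ge0$.
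\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eff}]
Put $z=T\sqrt\lam=2\sqrt{xL}$ and $g(s)=s^2/(s^2+\lam)$. From
\[ \int_0^T\sqrt\lam\sinh\big((T-t)\sqrt\lam\big)\cos(ts)\,dt=\frac{\lam(\cosh z-\cos Ts)}{s^2+\lam} \]
we see that \eqref{est} equals $\U[G]$ for
\[ G(s)=g(s)\Big(1-\frac{\cos Ts}{\cosh z}\Big). \]
The first claim holds with $\overline\NN_L=\sum_jG(s_j)$. Since $g'^2\le4g/\lam$ and $g^2\le g$,
Proposition \ref{prop:var} gives
\[ \|\U_1[G]\|_{L^2}\le(1+n^{-1/4})\Big[\sqrt{\NN/x}\,\Big(1+\frac1{\cosh z}\Big)
+\frac{\sqrt{L\NN}}{\cosh z}\Big], \]
where $\cosh z\ge\max(1,\sqrt x)$.

Next apply the proposition to $1-\cos ts$, with $M_1=0$ and $M_0=t$. For $u=t\sqrt\lam\le z$ we have
$\NN(t^{-2})\le(1\vee u^2)\NN$. Together with $e^b-1\le be^b$, this gives
\[ \|\U_2[1-\cos(t\,\cdot)]\|_{L^2}\le Cx^{-1}\sqrt\NN\,u^2(1+u)e^{u^2/8x}. \]
Because $\sinh(z-u)/\cosh z\le e^{-u}$, Minkowski's inequality yields
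\[ \|\U_2[G]\|_{L^2}\le\frac{C\sqrt\NN}x\Big(\psi(z)+\int_0^z\psi\Big),\qquad
\psi(u)=u^2(1+u)e^{-u+u^2/8x}. \]
For $u\le4x$ the exponent is at most $-u/2$, so this range contributes at most $C\sqrt\NN/x$. If $z>4x$,
then $z<L$, the function $\psi$ increases on $[4x,z]$, and $\psi(z)/x=4L(1+z)e^{L/2-z}$. That range
contributes at most $CL^3\sqrt{\NN e^L}\,e^{-z}$. Finally, the event $n'>n$ adds at most
$2e^{-\sqrt n/12}$ to the relative error. This is at most $Cn^{-1/4}(x\NN)^{-1/2}$, since $x\NN\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:eff}]
Write $x=n\lam$.

\emph{Upper bounds.} Use Proposition \ref{prop:eff} with $L=L(N)$. Then $L^3\sqrt{e^L/\NN}\to0$ uniformly
over the class. In case (a), $\cosh(2\sqrt{xL})\le N^{1/2-\delta}$ for some $\delta>0$. The term
containing $(x\NN)^{-1/2}$ is therefore negligible if $x\ge\log^{-2}N$. For smaller $x$ the asserted risk
tends to $1$, which the estimator $0$ attains. In case (b), $x\to\infty$ and
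$1/\cosh(2\sqrt{xL})=o((xN)^{-1/2})$.

\emph{Lower bound in (a).} Let $w=\sqrt{\log N}$ and $A=C_0(1+x)wN$. Take $\tau=\tau(A)$,
$\eps=\eps(A)$, and $\xi_\pm$ from Lemma \ref{lem:comb}. Then $\tau'^2/4=\log N+O(\log\log N)$, so
\begin{equation}\label{gap} 1/\cosh(\tau'\sqrt x)\ge N^{-1/2+\delta}\quad\text{for some }\delta>0. \end{equation}
The points of $\Gamma_\pm$ in $[-1,1]$ show that $g_\pm\ge c/(w(1+x))$ with an absolute constant $c$.
Choose $C_0=3/c$. Put $\zeta_\pm=\xi_\pm+\delta_0$, where $0<\delta_0<h/2$ is so small that $g_\pm$
changes only by a factor $1+O(1/N)$. Let $Q_\pm$ be given by Proposition \ref{prop:hide}. These laws are
supported away from $0$.

Under the prior $\pm$, draw a Poisson process $(v_i)$ with the finite intensity $A\,Q_\pm(dv)/v$. Give
masses $v_i/n$ to distinct nonzero symbols, chosen uniformly from a finite alphabet that is large enough
with probability $1-o(1)$. Give mass $1-S$ to the symbol $0$, where $S=\sum_iv_i/n$. Since
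$\E S=A/n\to0$, this defines $\nu$ with probability $1-o(1)$. On the remaining event choose $\nu$
arbitrarily.

The effective dimension differs by at most $1$ from $\sum_iv_i/(v_i+x)$. This sum has mean
$b_\pm=A\int(v+x)^{-1}dQ_\pm\ge2N$ and variance at most $b_\pm$. Thus
$\NN(\lam)=b_\pm(1+O_\PP(N^{-1/2}))$, and $\nu$ belongs to the class with probability $1-o(1)$. The
common component of $Q_\pm$ contributes at most $\eps/(1+x)=o(g_\pm)$ to the integral. Hence
\[ \gamma:=\frac{b_+-b_-}{b_++b_-}\ge\frac{1-o(1)}{\cosh(\tau'\sqrt x)}. \]

By (F2), at a cost $o(1)$ in total variation, we may replace the counts of the nonzero symbols by
independent Poisson variables with means $v_i$. The numbers of symbols seen exactly $r$ times, $r\ge1$,
are then independent Poisson variables with means $Aq_\pm(r-1)/r$. Because the labels are random, these
numbers are sufficient for the sign. By \eqref{hell} and (F2), the two priors can be coupled so that the
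samples, and hence the values of any estimator $\widehat\NN$, coincide with probability $1-o(1)$. By
\eqref{gap}, we may also assume that on this event the true values are $\NN_\pm=b_\pm(1+o(\gamma))$. Then
\[ \sum_\pm\frac{b_\pm}{b_++b_-}\Big|\frac{\widehat\NN}{\NN_\pm}-1\Big|
\ge(1-o(1))\frac{\NN_+-\NN_-}{b_++b_-}=(1-o(1))\gamma. \]
Taking expectations gives $\RR\ge(1-o(1))\gamma$. The upper and lower bounds together prove (a), with
$L_n$ between $L(N)$ and $\tau'^2/4$. Replacing $L_n$ by $\log N$ changes the argument of $\cosh$ by
$O(\sqrt{x/\log N}\log\log N)$, which gives the last assertion of (a).

\emph{Lower bound in (b).} Fix $\delta>0$. For $S\in[\lam N,(1+\delta)\lam N]$, spread mass $S$ uniformly
over $m$ symbols and put the rest on $0$. Here $S\to0$. For $m$ large enough,
\[ \NN(\lam)=\frac S{S/m+\lam}+\frac{1-S}{1-S+\lam} \]
lies in $[N,(1+\delta)N+1]$ and has derivative $(1+o(1))/\lam$ in $S$. The Fisher information of the
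sample is $n/(S(1-S))$. A smooth prior on the interval has information
$C/(\delta\lam N)^2=o(n/(\lam N))$. By the van Trees inequality \cite{GL}, the Bayes mean squared error is
at least $(1-o(1))N/x$. Divide by $((1+\delta)N+1)^2$ and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Put $l=\log\NN(\lam)$. Since $1/(n\lam)=O(l)$, (F5) gives $\Lambda=l+O_\PP(\log l)$. Also
$\Lambda\le\log n$. With probability tending to one, $\hat L$ is therefore an integer $L\le\log n$ in
$[l-2\sqrt l,\,l-\frac12\sqrt l]$. For each such $L$, the second bound of Proposition \ref{prop:eff} is
$O(l^3e^{-\sqrt l/4})$. The sum of these $O(\sqrt l)$ bounds tends to zero. The first bound tends to
$1/\cosh(2\sqrt\kappa)$, uniformly over these $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sp}]
Put $D=\sqrt{d^3/n}$. The assumptions imply $D\to\infty$, $D=o(d\sqrt{\log d})$ and
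$n\log D/d\to\infty$. The asserted risk is $\frac\pi2\sqrt{d/(n\log D)}$. Fix $\delta\in(0,1)$;
constants may depend on it.

\emph{Upper bound.} Let $H$ be the function in (F4). Then $H-\one_{(0,\infty)}*\rho$ is odd and
integrable, with Fourier transform supported in $[-1,1]$. It can therefore be approximated in $L^1$ by odd
Schwartz functions $g$ with the same support property. Taking $k=\rho+g'$, we obtain an even Schwartz
function of integral one, with $\hat k$ supported in $[-1,1]$, such that
\[ r:=\one_{(0,\infty)}*k-\one_{(0,\infty)}\quad\text{satisfies}\quad
\|r\|_1\le\frac\pi2+\delta,\qquad\int|u\,r(u)|\,du<\infty. \]

Let $F(s)=\#\{j:s_j>s\}$ for $s>0$, extended to an odd function. Let $F_\x$ be the same function for
$B_\x$. Note that $\int_0^\infty F(s)\sin(ts)\,ds=W(t)/t$. With $L=L(D)$, $T=2\sqrt{nL}$ and
$s_*=d^{-1/2}\log D$, define
\[ \widehat F(s)=\frac2\pi\int_0^T\hat k(t/T)\frac{\widehat W(t)}t\sin(ts)\,dt\quad(s\le s_*),\qquad
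\widehat F(s)=F_\x(s)\quad(s>s_*), \]
\[ \hat\mu_j=\int_0^12s\,\min\big(1,(\widehat F(s)-j+1)_+\big)\,ds. \]
The last formula with $F$ in place of $\widehat F$ gives $\mu_j$. Consequently
$\sum_j|\hat\mu_j-\mu_j|\le\int_0^12s|\widehat F-F|\,ds$.

On $[0,s_*]$ we have $\E\widehat F=F*k_T$, and
\[ (F*k_T-F)(s)=\sum_{j\le d}\big[2r(Ts)-r(T(s-s_j))-r(T(s+s_j))\big]. \]
As $\sum_js_j\le\sqrt d=o(T)$, the bias contributes at most
\[ \int_\R|s|\,|F*k_T-F|\,ds\le\frac{2\|r\|_1}T\sum_js_j+\frac{Cd}{T^2}
\le(\pi+2\delta+o(1))\frac{\sqrt d}T. \]
Proposition \ref{prop:var} gives $\Var(\widehat W(t)/t)\le Cde^L/n$. By Plancherel and Cauchy--Schwarz,
the fluctuation on $[0,s_*]$ contributes at most
\[ Cs_*^{3/2}\sqrt{Tde^L/n}\le C(\log D)^{9/4}\sqrt{e^L/D}\;\frac{\sqrt d}T=o(\sqrt d/T). \]
Only indices $j\le s_*^{-2}$ contribute to $F$ or $F_\x$ on $[s_*,1]$. By Cauchy--Schwarz and the
Hoffman--Wielandt inequality, this interval contributes at most
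$s_*^{-1}\E\|B_\x-B\|_{\rm HS}\le1/(s_*\sqrt n)=o(\sqrt d/T)$. The event $n'>n$ is negligible. Now let
$\delta\to0$.

\emph{Lower bound.} Take $\tau=\tau(D)$ and $\eps=\eps(D)$. Put $u_0=\sqrt{n/d}$, $J=\lceil u_0\rceil$
and $m=\lfloor d/J\rfloor$. Then $\tau u_0\to\infty$, $m\le D$, $\log m\sim\log D$ and $mJ\sim d$. Divide
$[(1+\delta)u_0,(1+2\delta)u_0]$ into $J$ intervals $I_i$ with centres $u_i$ and length
$\Delta=\delta u_0/J\le1$. We have $\tau\Delta\to\infty$. Apply Lemma \ref{lem:comb} with
$w=\sqrt{\Delta/\tau}$. Then $h\sim2\pi/\tau$, and both $h$ and $w$ are $o(\Delta)$. Let $Q_{i,\pm}$ be the
laws of Proposition \ref{prop:hide} for $\zeta_\pm=u_i+\xi_\pm$.

Draw independent uniform signs $\theta_1,\dots,\theta_J$. Given these, draw independent
$v_{ij}$ with law $Q_{i,\theta_i}$, $j\le m$. Put $\Sigma=\sum v_{ij}$, and let $\nu$ have the masses
$v_{ij}/\Sigma$ (uniform masses if $\Sigma=0$). The conditional mean of $v_{ij}$ does not depend on the
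sign, and it equals $(1+o(1))u_i^2$ because $\eps\tau^2=o(u_0^2)$. The conditional variance is at most
$C(u_0\tau+\tau^2)^2$. With $\bar\Sigma=\E\Sigma$, it follows that
\begin{equation}\label{mass}
(1+\delta)^2-o(1)\le\bar\Sigma/n\le(1+2\delta)^2+o(1),\qquad
\E|\Sigma-\bar\Sigma|\le C\sqrt d\,u_0\tau^3=o(du_0/\tau)=o(n).
\end{equation}
Independent Poisson counts with means $v_{ij}$ thus have total at least $n$ with probability $1-o(1)$. On
that event, putting the counted symbols in random order and keeping the first $n$ produces the sample.
Consider the sample together with all $v_{lj}$, $l\ne i$. By \eqref{hell} and $m\le D$, its laws under
$\theta_i=+$ and $\theta_i=-$ are at total variation distance $o(1)$, uniformly in $i$.

Given an estimator, put
\[ \widehat F(u)=\#\{j:\bar\Sigma\hat\mu_j>u^2\},\qquad F_i(u)=\#\{j:v_{ij}>u^2\},\qquad
F_{i,\pm}(u)=mQ_{i,\pm}((u^2,\infty)). \]
By the triangle inequality,
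\begin{equation}\label{loss}
\bar\Sigma\sum_j|\hat\mu_j-\mu_j|+|\Sigma-\bar\Sigma|\ge
2u_0\sum_i\int_{I_i}\Big|\widehat F-\sum_lF_l\Big|\,du.
\end{equation}
The function $\phi(u)=\min(\operatorname{dist}(u,u_i+\Gamma_+),\operatorname{dist}(u,I_i^c))$ is
$1$-Lipschitz, bounded by $h/2$, and vanishes outside $I_i$. Therefore
\begin{align*}
\int_{I_i}|F_{i,+}-F_{i,-}|\,du&\ge m(1-\eps)\big(\E\phi(|u_i+\xi_-|)-\E\phi(|u_i+\xi_+|)\big)\\
&\ge m(1-\eps)\frac h2\Big(\PP\big(|\xi_-|\le\tfrac{\Delta-h}2\big)-\PP(\xi_+<-u_i)\Big)
=(1-o(1))\frac{mh}2.
\end{align*}
Moreover $\E\int_{I_i}|F_i-F_{i,\theta_i}|\,du\le\sqrt m=o(mh)$. The function
$\widehat F-\sum_{l\ne i}F_l$ can be coupled to be the same under both signs with probability $1-o(1)$.
Hence the $i$-th integral in \eqref{loss} has expectation at least $(1-o(1))mh/4$. By \eqref{mass},
\[ \RR_{\rm sp}(n,d)\ge(1-o(1))\frac{u_0dh}{2\bar\Sigma}
\ge\frac{1-o(1)}{(1+2\delta)^2}\cdot\frac\pi\tau\sqrt{\frac dn}. \]
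Since $\tau\sim2\sqrt{\log D}$, letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:fun}]
Constants may depend on $G,\sigma,\sigma'$ and on a fixed $\delta>0$.

\emph{Upper bound.} Since $|G(u)-G(u')|\le C(1+|u-u'|)$, both $G-G*\rho_\sigma$ and $(G*\rho_\sigma)'$
are bounded. Choose an even real $H$ of type at most $\sigma$ with $\|G-H\|_\infty\le E_\sigma(G)+\delta$.
By (F3) applied to $H-G*\rho_\sigma$, the derivative $H'$ is bounded on $\R$. A second use of (F3) gives
$|H'(z)|\le Ce^{\sigma|\im z|}$. The estimator
\[ dH(0)+\U[H(T_*\,\cdot)-H(0)] \]
has mean $\sum_{j\le d}H(T_*s_j)$, so its bias is at most $d(E_\sigma(G)+\delta)$. By Proposition
\ref{prop:var}, its variance is at most $Cd^{1+\sigma^2}\log d=o(d^2)$. As $|\Tr f(B)|\le CdT_*$, the event
$n'>n$ is negligible.

\emph{Lower bound.} Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transform has
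compact support disjoint from $[-\sigma',\sigma']$. Let $E'$ be the norm of $g\mapsto\int Gg$ on
$(\mathcal S_0,\|\cdot\|_1)$. By Hahn--Banach there is $\phi$ with $\|\phi\|_\infty\le E'$ such that
$G-\phi$ annihilates $\mathcal S_0$. By the Paley--Wiener--Schwartz theorem, $G-\phi$ agrees almost
everywhere with an entire function of type at most $\sigma'$. Thus $E'\ge E_{\sigma'}(G)$. Choose
$g\in\mathcal S_0$ with $\|g\|_1=1$ and $\int Gg\ge E_{\sigma'}(G)-\delta$.

Let $\xi_\pm$ have the probability densities $2\max(\pm g,0)$. All their moments are finite and equal. Put
$\tau_*=2\sqrt{\log d}$ and $\zeta_\pm=\xi_\pm/\tau_*$. The characteristic functions of $\zeta_\pm$ agree
on $[-\sigma'\tau_*,\sigma'\tau_*]$, and $\sigma'\tau_*\ge\tau(d)$ for large $d$. Let $Q_\pm$ be given by
Proposition \ref{prop:hide} with $\tau=\tau(d)$ and $\eps=\eps(d)$. Draw $v_1,\dots,v_{d-1}$ independently
from $Q_\pm$, and let $\nu$ have masses $v_j/n$ and $1-S$, where $S=\sum_jv_j/n$. The mean of $S$ is the
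same under both priors, and
\[ \E S\le C\frac dn(\tau_*^{-2}+\eps\tau^2)\to0,\qquad S-\E S=O_\PP(\sqrt d\,\tau^2/n). \]
So $\nu$ is well defined with probability $1-o(1)$. By (F2) and \eqref{hell}, the two laws of the sample
are at total variation distance $o(1)$.

We have $\Tr f(B)=\sum_jG(\tau_*\sqrt{v_j})+f(1-S)$. The last term is $f(1-\E S)+o_\PP(d)$. Each summand
has second moment bounded by a power of $\log d$, so the sum is within $o_\PP(d)$ of its mean. The two
means differ by $2(d-1)(1-\eps)\int Gg$. Coupling the samples and using the triangle inequality, we
obtain $\RR_f(n,d)\ge d(E_{\sigma'}(G)-\delta-o(1))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ent}]
Put $G_\alpha(u)=f_\alpha(u^2)$. A function with bounded third derivative is approximated by its
convolution with $\rho_T$ to within $O(T^{-3})$, by Taylor's formula. Since $G_\alpha$ is the sum of such a
function and a bounded one, $\beta_\alpha<\infty$. Also $\beta_\alpha>0$, for otherwise the Fourier
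transform of $G_\alpha$ would be supported in $[-1,1]$ and $G_\alpha$ would be entire. We have
\[ T^{2\alpha}f_\alpha(s^2)=G_\alpha(Ts)+\one\{\alpha=1\}\,s^2T^2\log T^2. \]
As polynomials have type zero, $E_T(G_\alpha)=\beta_\alpha T^{-2\alpha}$. For $\alpha\le1/2$, the function
$G_\alpha$ is uniformly continuous and Theorem \ref{theo:fun} applies. Let $\alpha>1/2$.

\emph{Lower bound.} Repeat the preceding construction with $G=G_\alpha$. The duality argument and the
moment bound for the summands require only continuity and polynomial growth. Now
\[ T_*^{2\alpha}\Tr f_\alpha(B)=\sum_jG_\alpha(\tau_*\sqrt{v_j})+T_*^{2\alpha}f_\alpha(1-S)
+\one\{\alpha=1\}\,ST_*^2\log T_*^2. \]
The function $f_\alpha$ is Lipschitz near $1$, and $T_*^2|S-\E S|=O_\PP(\sqrt d\log^2d)$. When $\alpha=1$
we also have $\log T_*=O(\log d)$. The last two terms are therefore within $o_\PP(d)$ of a constant common
to both priors. The proof concludes as before, and we let $\sigma'\downarrow1$.

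\emph{Upper bound.} For $\alpha<1$ let $G=G_\alpha$ and $b=d^{1-\alpha}$. For $\alpha=1$ let $b=\log d$,
and let $G$ be $G_1$ times an even, smooth, compactly supported function equal to $1$ on $[-1,1]$. Then
$G-G_1$ has bounded third derivative. In both cases
\[ E_T(G)\sim\beta_\alpha T^{-2\alpha}\quad(T\to\infty),\qquad |G'(s)|\le Cb(|s|+d^{-1/2})\quad(s\in\R). \]
Take $L=L(d)$ and $T=2\sqrt{nL}$. Choose an even real $H$ of type at most $T$ with
$\|G-H\|_\infty\sim\beta_\alpha T^{-2\alpha}$. The estimator $dH(0)+\U[H-H(0)]$ has bias at most
$(1+o(1))\beta_\alpha dT^{-2\alpha}$.

To bound its variance, put $H_0=G*\rho_{2\sqrt n}$. This convolution reproduces functions of type at most
$\sqrt n$ and polynomial growth, so $\|G-H_0\|_\infty\le CE_{\sqrt n}(G)\le Cn^{-\alpha}$. By (F3) and
Proposition \ref{prop:var}, the part $H-H_0$ contributes a standard deviation of at most
$Cn^{-\alpha}\sqrt{dLe^L}=o(dT^{-2\alpha})$. The Paley--Wiener bound
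$|\rho(z)|\le C(1+|z|)^{-3}e^{|\im z|}$ gives
\[ |H_0'(s)|\le Cb\,(|s|+d^{-1/2}+n^{-1/2})\,e^{2\sqrt n|\im s|}. \]
Hence $H_0$ contributes a standard deviation of at most $Cbn^{-1/2}(1+\sqrt{d/n})$. For $n\le d$, this is
smaller than $dT^{-2\alpha}$ by a factor $d^{-1/2+o(1)}$. For $n>d$, it is $o(dT^{-2\alpha})$ by the
assumed upper restriction on $n$. The event $n'>n$ is again negligible.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{enumerate}
\item[(F1)] (Last and Penrose \cite{LP}.) Let $\Phi$ be a square integrable function of a Poisson process
with intensity $\omega$. Let $\nabla_x\Phi$ be the change in $\Phi$ when the point $x$ is added. Then
\[ \Var\Phi=\sum_{k\ge1}\frac1{k!}\int(\E\nabla_{x_1}\cdots\nabla_{x_k}\Phi)^2\,d\omega^k, \]
and the $k$-th term is the variance of the projection of $\Phi$ onto the $k$-th chaos.

\item[(F2)] The binomial law with parameters $n,S$ is within total variation distance $S$ of the Poisson law
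with mean $nS$ \cite{BH}. Hence, in $n$ draws, the counts of symbols of total mass $S$ are within distance
$S$ of independent Poisson counts. Squared total variation is at most the squared Hellinger distance
$\sum(\sqrt p-\sqrt q)^2$. The latter is subadditive over products and is at most $(\sqrt a-\sqrt b)^2$ for
Poisson laws with means $a$ and $b$.

\item[(F3)] (Bernstein; see \cite{Boas}.) If $H$ is entire of exponential type at most $\sigma$ and bounded
on $\R$, then $|H(z)|\le\|H\|_\infty e^{\sigma|\im z|}$ and $|H'(z)|\le\sigma\|H\|_\infty e^{\sigma|\im z|}$.

\item[(F4)] (See Vaaler \cite{Vaa}.) There is a real entire function $H$ of exponential type $1$ such that
$H-\frac12$ is odd and $\int_\R|H-\one_{(0,\infty)}|=\pi/2$.

\item[(F5)] (M\"ucke \cite[Corollary 2.2]{M}.) Let $\lam\in(0,1]$, $\eta\in(0,1)$ and
$\delta=2\log(4/\eta)/\sqrt{n\lam}$. With probability at least $1-\eta$,
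\[ (1+4\delta)^{-2}\le\frac{\NN_\x(\lam)\vee1}{\NN(\lam)\vee1}\le\big(1+4(\sqrt\delta\vee\delta^2)\big)^2. \]
\end{enumerate}

\end{document}
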